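# Planar Wasserstein Distance Has Cotype 2 and Satisfies Grothendieck's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification in the Wasserstein threat model represents an image perturbation by a flow and measures the flow in the $L_1$-norm. The cheapest flow depends nonlinearly on the perturbation, and every fixed linear choice loses a factor that grows with the resolution. We prove that this loss disappears on average. Any finite family of perturbations on a planar graph has flows whose random signed sums are optimal in expectation, up to an absolute constant. It follows that the planar 1-Wasserstein norm has cotype 2, which answers a question of Bourgain with the best possible exponent, and that it satisfies Grothendieck's inequality. Consequently, all Gaussian smoothing can be carried out in the flow domain at constant extra cost, and a semidefinite program transfers Wasserstein certificates to boxes of perturbations with constant loss.

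## 1 Introduction

Wong et al. [18] proposed measuring adversarial perturbations of an image by the cost of moving its pixel mass. Levine and Feizi [12] wrote this cost as the smallest $L_1$-norm of a flow between neighbouring pixels, and smoothed classifiers in the domain of flows. Wegel et al. [17] used the same domain to turn $L_1$-verifiers into Wasserstein verifiers. Behind these methods lies a geometric question: which properties of $L_1$ does the Wasserstein norm keep as the resolution grows?

Embeddings give a limited answer. On the $n\times n$ grid the norm embeds into $L_1$ with distortion $O(\log n)$ [6, 11]. Naor and Schechtman [13] showed that the distortion is unbounded, and Gartland et al. [8] showed that $\log n$ is the correct order. A more basic invariant is cotype, which Yang et al. [19] related to the limits of randomised smoothing. Bourgain [5] asked in 1986 whether the Wasserstein norm over the plane has finite cotype; see Andoni et al. [3, §1.5] for the history. Finite cotype is known when the ground metric is raised to a power below one [20]. For the planar metric itself, we know of no published bound independent of the resolution.

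In this work we prove that the cotype is exactly 2, with one constant for all weighted planar graphs. This follows from a stronger statement, Theorem 2, which chooses flows linearly at constant expected loss. The same theorem gives Grothendieck's inequality. These are the conclusions of Bourgain's theorem on the dual of the disc algebra [4]. Their relation to lifting of random signed sums is due to Pisier [16].

The proof borrows several tools. The stopping of test functions goes back to Ajtai, Komlós and Tusnády [1], and the change of density is in the spirit of [4]. We also use univalent harmonic coordinates [2], multilevel approximation arguments [15] and random dyadic grids [10, 14]. The main new ingredient is a system of test functions whose estimates hold uniformly over all conductivities in the plane.

## 2 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The vector $\varepsilon=(\varepsilon_i)$ consists of independent uniform signs, and $|\cdot|$ is the Euclidean or Hilbert norm.

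### 2.1 1-Wasserstein Distance

Let $G$ be a finite connected simple planar graph with oriented edges $e$ of lengths $\ell_e>0$. A **flow** $\delta$ is a real function on the edges, and $A\delta$ is its net inflow at the vertices. A **perturbation** is a function $\mu$ on the vertices with sum zero. Its norm is
$$\|\mu\|_W=\min\Big\{\sum_e\ell_e|\delta(e)|:A\delta=\mu\Big\}.$$
On the pixel grid, $A$ is the matrix of [17], and $W_1(\nu,\nu')=\|\nu-\nu'\|_W$ for normalised images $\nu,\nu'$.

Duality for quotient norms gives, for perturbations $\mu_1,\dots,\mu_N$,
$$\min_{A\delta_i=\mu_i}\sum_e\ell_e\Big(\sum_i\delta_i(e)^2\Big)^{1/2}=\max_f\sum_i\langle f_i,\mu_i\rangle,\tag{1}$$
where $f=(f_i)$ ranges over the 1-Lipschitz maps from the vertices to Euclidean $\mathbb R^N$.

### 2.2 Harmonic Coordinates

A **conductivity** is a smooth positive function $\kappa$ on $\mathbb R^2$ that is periodic under some square lattice. No implicit constant below depends on $\kappa$.

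**Lemma 1 (Harmonic Coordinates).** *There is a bi-Lipschitz diffeomorphism $z\mapsto(x,q)$ of the plane such that, with $Dv=(v_x,\kappa v_q)$,*
$$|\nabla v|=|\nabla x|\,|Dv|,\qquad dx\,dq=\kappa|\nabla x|^2dz.\tag{2}$$
*There is also a smooth solution $\Phi(x,q)$ of $\Phi_{xx}+\kappa^2\Phi_{qq}=0$ with $0<\inf\Phi_{qq}\le\sup\Phi_{qq}<\infty$.*

*Proof.* For $\xi\ne0$ let $u_\xi$ solve $\operatorname{div}(\kappa\nabla u_\xi)=0$ with $u_\xi-\xi\cdot z$ periodic. The critical points of a nonconstant solution are isolated and have negative index [9]. By the Poincaré–Hopf theorem on the torus, $\nabla u_\xi$ has no zeros. It is linear in $\xi$, so $x=u_{(1,0)}$ and $y=u_{(0,1)}$ have independent gradients everywhere.

Let $\nabla q$ be the rotation of $\kappa\nabla x$ by a right angle. This gives (2). The derivative of $(x,q)$ is periodic and invertible, so Hadamard's global inverse theorem makes the map a bi-Lipschitz diffeomorphism.

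In the new coordinates $y_{xx}+(\kappa^2y_q)_q=0$. The function $y_q$ is periodic in $z$ and never zero, and we may take it positive. Choose $\Phi$ with $\Phi_q=y$. Then $\Phi_{xx}+\kappa^2\Phi_{qq}$ depends only on $x$, and subtracting a function of $x$ from $\Phi$ makes it zero. ∎

Thus $\Phi$ is convex in $q$ and concave in $x$. We set $e_1=(1,0)$ and
$$y=\Phi_q,\qquad p=\Phi_x,\qquad j=\kappa^2y_q=-p_x>0.$$
Then $p_q=y_x$, $j_q=-y_{xx}$ and $Dv\cdot Dy=v_xy_x+v_qj$. In particular, $\int Dv\cdot Dy=0$ for compactly supported $v$.

From now on $\|\cdot\|$ is the norm of $L_2(dx\,dq)$, and a subscript restricts the domain. For a linear functional $\mu$ on $H^1(\mathbb R^2)$, put $\|\mu\|_*=\sup\{|\mu(v)|:\|Dv\|\le1\}$.

## 3 Linear Flows

This section proves the central result. We first reduce it to an energy inequality. We then construct test functions called hats, select a nested subfamily, and add them up with a stopping rule.

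**Theorem 2 (Linear Flows).** *For any perturbations $\mu_1,\dots,\mu_N$ on any weighted planar graph, there are flows with $A\delta_i=\mu_i$ and*
$$\sum_e\ell_e\Big(\sum_i\delta_i(e)^2\Big)^{1/2}\lesssim\mathbb E\Big\|\sum_i\varepsilon_i\mu_i\Big\|_W .$$

The reverse inequality holds for every choice of flows, by Cauchy–Schwarz on each edge.

### 3.1 Reduction to an Energy Inequality

**Theorem 3 (Energy Inequality).** *Let $\kappa$ be a conductivity. Let $V_\varepsilon$ be smooth compactly supported vector fields with $-\operatorname{div}V_\varepsilon=\sum_i\varepsilon_i\mu_i$, and write $\mu_i(v)=\int\mu_iv\,dz$. Then*
$$\sum_i\|\mu_i\|_*^2\lesssim B^2:=\int\frac{(\mathbb E|V_\varepsilon|)^2}{\kappa}\,dz .$$

The essential point is that the expectation is taken before squaring.

*Proof of Theorem 2 from Theorem 3.* By (2), Theorem 3 gives
$$\sum_i\int\mu_if_i\,dz\lesssim B\Big(\int\kappa\sum_i|\nabla f_i|^2dz\Big)^{1/2}\tag{3}$$
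for compactly supported Lipschitz $f_i$. By dominated convergence, (3) extends to measurable $\kappa$ bounded away from $0$ and $\infty$.

Let $f$ be admissible in (1), and let $\delta_\varepsilon$ be an optimal flow for $\sum_i\varepsilon_i\mu_i$. Take any $\beta_e>\mathbb E|\delta_\varepsilon(e)|$. Draw $G$ with straight edges and thicken the drawing to its $t/2$-neighbourhood, with $t$ small. The middle third of each edge gives a rectangle of size $L_e\times t$. The rest of the neighbourhood consists of one region around each vertex.

Regard $\delta_\varepsilon$ as a vector measure on the drawing. Convolve it with a smooth probability density of size $O(t^{-2})$, supported in the disc of radius $t/2$. The resulting $V_\varepsilon$ satisfies the hypothesis of Theorem 3 for the mollified $\mu_i$, and $|V_\varepsilon|\lesssim|\delta_\varepsilon(e)|/t$ on the rectangle of $e$.

Extend $f$ to be constant on the vertex regions and affine along the rectangles, and then to a compactly supported Lipschitz map. Put $\kappa=\beta_eL_e/(\ell_et)$ on the rectangle of $e$. Let $\kappa\to\infty$ on the vertex regions and $\kappa\to0$ outside the neighbourhood. In the limit, both integrals on the right of (3) are $\lesssim\sum_e\beta_e\ell_e$. The left side is $\sum_i\langle f_i,\mu_i\rangle$. Now let $\beta_e\downarrow\mathbb E|\delta_\varepsilon(e)|$ and use (1). ∎

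### 3.2 Necks and Hats

Fix a **node** $x_0\in\mathbb R$ and a scale $s>0$. Put $R=200$ and
$$I=[x_0-s,x_0+s],\qquad\tilde I=[x_0-Rs,x_0+Rs],\qquad\tau(x)=(Rs-|x-x_0|)_+ .$$
Define
$$H(q)=2\Phi(x_0,q)-\Phi(x_0-Rs,q)-\Phi(x_0+Rs,q)=\int\tau j\,dx ,$$
and let $w(q)>0$ be the unique solution of
$$\Phi(x_0,q+w)+\Phi(x_0,q-w)-2\Phi(x_0,q)=H(q)/8 .$$
By Lemma 1, $0<\inf w\le\sup w<\infty$. We call $q_0$ a **neck** if $w(q)\ge w(q_0)/2$ whenever $|q-q_0|\le200w(q_0)$.

To **normalise at $q_0$** means to use the variables $(x-x_0)/s$ and $(q-q_0)/w(q_0)$, subtract a combination of $1,x,q,xq$ from $\Phi$, and divide by $H(q_0)$. The identities for $y,p,j$ persist, with $\kappa$ replaced by $\kappa s/w(q_0)$. The span of $e_1$ and $Dy$ is unchanged. The original energy $\int|Dv|^2$ is $w(q_0)/s$ times the normalised one.

**Lemma 4 (Normalisation).** *One can normalise at any $q_0$ so that the following hold.*

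(a) *$|\Phi|\lesssim1$ on $[-R,R]\times[-1,1]$. Moreover $H\le3$ on $[-1,1]$, $H\ge\frac14$ on $[-\frac12,\frac12]$, and*
$$Y(x):=\Phi(x,1)+\Phi(x,-1)-2\Phi(x,0)\in[\tfrac1{16},\tfrac14]\quad\text{for }|x|\le1 .$$

(b) *On $[-R,R]\times[-\frac14,\frac14]$ we have $|y|\lesssim1$ and $\int\tau^2|Dy|^2\lesssim1$.*

(c) *If $q_0$ is a neck, then on $[-2,2]\times[-100,100]$ we have $|p|\lesssim1$ and $\int|Dy|^2\lesssim1$.*

*Proof.* (a) Subtract an affine function of $q$ so that $\Phi(0,0)=0$ and $\Phi(0,\pm1)=\frac1{16}$. By convexity, $|\Phi(0,q)|\le\frac1{16}$ on $[-1,1]$. The convex function
$$\Gamma(q)=\Phi(R,q)+\Phi(-R,q)=2\Phi(0,q)-H(q)$$
is at most $\frac18$ there, and $\Gamma(0)=-1$. Hence $\Gamma\ge-\frac{17}8$ on $[-1,1]$ and $\Gamma\le-\frac7{16}$ on $[-\frac12,\frac12]$. This gives the bounds on $H$.

Next subtract $x$ times an affine function of $q$ so that $\Phi(R,q)=\Phi(-R,q)$ at $q=\pm1$. Then $-\frac{35}{16}\le\Phi(\pm R,q)\le\frac1{16}$ on $[-1,1]$. Concavity in $x$ yields $|\Phi(x,q)-\Phi(0,q)|\le3|x|/R$ for $|x|\le R$. The remaining claims follow, since $Y(0)=\frac18$.

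(b) Convexity in $q$ gives $|y|\lesssim1$ for $|q|\le\frac12$. Let $\eta(q)$ be a fixed cutoff supported there and equal to 1 on $[-\frac14,\frac14]$. Testing the equation for $y$ with $\tau^2\eta^2y$ gives
$$\int\tau^2\eta^2|Dy|^2=-2\int y\,(\tau\tau'\eta^2y_x+\tau^2\eta\eta'j)\lesssim\Big(\int\tau^2\eta^2|Dy|^2\Big)^{1/2}+1,$$
because $\int\tau j\,dx=H\le3$.

(c) We have $w\ge\frac12$ on $[-200,200]$. Applying (a) successively in steps of length $\frac12$ gives $H\lesssim1$ on this interval. The second differences of $\Phi(0,\cdot)$ with step $\frac12$ are at most $H/8$, so $\Phi(0,\cdot)$ and $\Gamma$ are bounded there.

The convex functions $\Phi(\pm R,\cdot)$ are bounded on $[-1,1]$, hence bounded below on $[-200,200]$. Their sum is $\Gamma$, so they are also bounded above. Concavity in $x$ now bounds $\Phi$ on $[-R,R]\times[-200,200]$, and bounds $p$ for $|x|\le2$. The energy bound follows as in (b), with a wider cutoff. ∎

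If $q$ is not a neck, we can move by at most $200w(q)$ and reduce $w$ by more than half. Repeating this, we reach a neck $q'$ with $|q-q'|\le400w(q)$ and $w(q')\le w(q)$.

For each $(x_0,s)$, fix a maximal family of necks $\dots<q_k<q_{k+1}<\dots$ such that the intervals $[q_k-40w_k,q_k+40w_k]$ are disjoint, where $w_k=w(q_k)$. The corresponding interval of any neck $q'$ meets one of these. For that $k$, the neck property of $q_k$ gives $w_k\le2w(q')$. Therefore
$$\operatorname{dist}(q,\{q_k\}_k)\le520\,w(q)\quad\text{for all }q.\tag{4}$$

**Lemma 5 (Poincaré Inequality).** *If $J=[q_k,q_{k+1}]$, or if $J$ is a subinterval of $[q_k-40w_k,q_k+40w_k]$, then*
$$\inf_c\|v-c\|_{I\times J}\lesssim s\,\|Dv\|_{\tilde I\times J}.$$

*Proof.* We may assume that $v$ is smooth. First suppose that $J$ lies within distance $w(q_0)/4$ of some point $q_0$, and normalise there. Put $m(q)=H(q)^{-1}\int\tau jv\,dx$. This is an average of $v(\cdot,q)$, so $|v-m|\le\int_{\tilde I}|v_x|\,dx$ on $\tilde I$. Using $j_q=-y_{xx}$ we get
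$$Hm'=\int\tau\,Dy\cdot Dv\,dx+\int\tau'y_x(v-m)\,dx .$$
Integrating by parts on the two halves of $\tilde I$ bounds the last term by $C\int_{\tilde I}|v_x|\,dx$. Lemma 4 then gives $\int_J|m'|\lesssim\|Dv\|_{\tilde I\times J}$, which proves the inequality for such $J$.

An interval of the second kind in the statement is covered by a bounded chain of these intervals, so the inequality holds for it too.

By (4), the interior of $[q_k,q_{k+1}]$ is covered by a Whitney chain of these intervals $J_l$, $l\in\mathbb Z$. The chain has bounded overlap, $|J_l\cap J_{l+1}|\gtrsim|J_l|$, and $|J_l|\asymp\lambda^{|l|}|J_0|$ for an absolute $\lambda<1$. The means $v_l$ of $v$ on $I\times J_l$ satisfy
$$|J_l|\,|v_{l+1}-v_l|^2\lesssim s\|Dv\|^2_{\tilde I\times(J_l\cup J_{l+1})}.$$
Young's convolution inequality gives $\sum_l|J_l||v_l-v_0|^2\lesssim\sum_l|J_l||v_{l+1}-v_l|^2$, and the claim follows. ∎

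Let $\Omega_k(q)=(1-|q-q_k|/w_k)_+$ and $\chi(x)=(1-|x-x_0|/s)_+$. Define the **steps** $\sigma_k$ and the **hats** $h$ by
$$\sigma_k(x,q)=\frac{\int_{-\infty}^q\Omega_k(t)y_q(x,t)\,dt}{\int_{\mathbb R}\Omega_k(t)y_q(x,t)\,dt},\qquad h=\chi\,(\sigma_k-\sigma_{k+1}).$$
The step $\sigma_k$ increases from 0 to 1 on $[q_k-w_k,q_k+w_k]$. So the hats of one node are nonnegative and sum to $\chi$. The hat $h$ is supported in $I\times J_h$, where $J_h=[q_k-w_k,q_{k+1}+w_{k+1}]$. We put
$$d_h=q_{k+1}-q_k,\qquad c_h=d_h/s,$$
and write $x_h,I_h,\chi_h$ for its node, interval and cutoff.

Normalise at $q_k$ and write $\sigma=U/Y$, where $U=\int_{-\infty}^q\Omega y_q$. Integration by parts gives
$$DU=\Omega\,Dy+Ke_1,\qquad K(x,q)=-\int_{-\infty}^q\Omega'(t)\,p_q(x,t)\,dt .\tag{5}$$
Here $K(x,q)$ is a combination, with bounded coefficients, of the values $p(x,t)$ for $t\in\{-1,0,1,q\}$. Also $K=0$ for $q\le-1$ and $K=Y'$ for $q\ge1$. Since $p$ is bounded and monotone in $x$, both $K(\cdot,q)$ and $Y'$ have supremum and variation $\lesssim1$ on $[-2,2]$. Finally,
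$$D\sigma=\frac\Omega Y\,Dy+\alpha e_1,\qquad\alpha=\frac KY-\frac{Y'U}{Y^2},\tag{6}$$
and $\alpha=0$ for $|q|\ge1$. In the original coordinates we obtain $\|D\sigma_k\|^2_{I\times\mathbb R}\lesssim w_k/s$ and $\|Dh\|^2\lesssim c_h$.

### 3.3 The Frame Bound

For $n\in\mathbb Z$ let $\Lambda_n$ be any translate of $2^{-n}\mathbb Z$. The hats of **level** $n$ are those with $s=2^{-n}$ and $x_0\in\Lambda_n$. For $r\in H^1$ put $[r]_n=(2^n\|r\|\,\|Dr\|)^{1/2}$.

**Lemma 6 (One Level).**

(a) *If $f=\sum a_hh$ is a sum of hats of level $n$ and $S^2=\sum a_h^2c_h$, then*
$$2^n\|f\|+\|Df\|\lesssim S,\qquad|\langle Df,Dr\rangle|\lesssim S\,[r]_n .$$

(b) *For each $v\in H^1$ there is such a sum $\Pi_nv$, with $S\lesssim2^n\|v\|$ and*
$$2^n\|v-\Pi_nv\|+\|D\Pi_nv\|\lesssim\|Dv\|,\qquad|\langle D\Pi_nv,Dr\rangle|\lesssim\|Dv\|\,[r]_n .$$

*Proof.* Write $f=\sum_{x_0}\chi_{x_0}u_{x_0}$, where $u_{x_0}=\sum_ka_k(\sigma_k-\sigma_{k+1})$. Then $Du_{x_0}=\sum_k(a_k-a_{k-1})D\sigma_k$. On the strip $[x_0,x_0+s]\times\mathbb R$ put $\tilde u=u_{x_0+s}-u_{x_0}$, so that
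$$Df=\sum_{x_0}\chi_{x_0}Du_{x_0}+s^{-1}\tilde u\,e_1 .$$
Set
$$\Theta^2=\sum_{x_0,k}\frac{w_k}s|a_k-a_{k-1}|^2+s^{-2}\|\tilde u\|^2 .$$
Then $\|Df\|\lesssim\Theta$ and $\|\tilde u_x\|\lesssim\Theta$, where $\tilde u$ is differentiated inside the strips. We claim that $|\langle Df,Dr\rangle|\lesssim\Theta[r]_n$.

Let $r^*(q)=\sup_{x\in I}|r(x,q)|$, and normalise at a neck. By (6) and integration by parts,
$$\int\chi\,D\sigma\cdot Dr=-\int r\,\big[(\chi/Y)'\,\Omega\,y_x+(\chi/Y)\,\Omega'j+(\chi\alpha)_x\big].$$
The bracket vanishes for $|q|>1$. For fixed $q$, its $L_1(I)$-norm is $\lesssim1+\int_I|y_x|\,dx$. By Lemma 4(c), the integral is therefore $\lesssim\|r^*\|_{L_2[-1,1]}$. In the original coordinates the bound reads
$$(w_k/s)^{1/2}\,s^{-1/2}\,\|r^*\|_{L_2[q_k-w_k,\,q_k+w_k]} .$$
On each strip, integration by parts also gives
$$\Big|\int\tilde u\,r_x\,dx\Big|\lesssim r^*\int(s^{-1}|\tilde u|+|\tilde u_x|)\,dx .$$
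Summing with Cauchy–Schwarz,
$$|\langle Df,Dr\rangle|\lesssim\Theta\Big(s^{-1}\sum_{x_0}\|r^*\|_{L_2(\mathbb R)}^2\Big)^{1/2}\lesssim\Theta\,(2^n\|r\|+[r]_n).$$
This proves the claim when $2^n\|r\|\le\|Dr\|$. Otherwise the claim follows from $\|Df\|\lesssim\Theta$.

In (a) we have $\Theta+2^n\|f\|\lesssim S$, because $w_k$ is smaller than both adjacent gaps.

For (b), let $a_k$ be the mean of $v$ on $I\times[q_k,q_{k+1}]$. Then $S\lesssim2^n\|v\|$. Applying Lemma 5 to two adjacent gaps and to $[q_k-w_k,q_k+w_k]$ gives
$$w_k|a_k-a_{k-1}|^2\lesssim s\|Dv\|^2_{\tilde I\times[q_{k-1},q_{k+1}]},\qquad\|u_{x_0}-v\|_{I\times\mathbb R}\lesssim s\|Dv\|_{\tilde I\times\mathbb R}.$$
The intervals $\tilde I$ have bounded overlap and $\sum\chi_{x_0}=1$. Hence $\Theta+2^n\|v-f\|\lesssim\|Dv\|$. ∎

**Lemma 7 (Frame Bound).** *If $\|\mu\|_*<\infty$, then $\|\mu\|_*^2\lesssim\sum_h\mu(h)^2/c_h$, where the sum is over the hats of all levels.*

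*Proof.* Let $S_n^2$ be the level-$n$ part of the sum. For a constant $L'\ge2$ chosen below, let $\mathcal C_n$ be the set of $v\in H^1$ with
$$\|Dv\|\le1,\qquad2^n\|v\|\le L',\qquad|\langle Dv,Dr\rangle|\le[r]_n\ \text{ for all }r .$$
Put $\beta_n=\sup_{\mathcal C_n}|\mu|\le\|\mu\|_*$.

For $v\in\mathcal C_n$ and $l\ge1$ let $r_l=v-\Pi_{n+l}v$. Lemma 6 gives
$$\|Dr_l\|\lesssim1,\qquad\|r_l\|\lesssim2^{-n-l},\qquad|\langle Dr_l,Dr\rangle|\lesssim[r]_{n+l}.$$
In particular $|\langle Dr_l,Dr_{l'}\rangle|\lesssim2^{-|l-l'|/2}$. So the average $\bar r=L^{-1}\sum_{l=1}^Lr_l$ satisfies
$$\|D\bar r\|\lesssim L^{-1/2},\qquad2^{n+L}\|\bar r\|\lesssim2^L,\qquad|\langle D\bar r,Dr\rangle|\lesssim L^{-1}[r]_{n+L},$$
with constants independent of $L$ and $L'$. Choose first $L$ and then $L'$ so that $2\bar r\in\mathcal C_{n+L}$. Then
$$\beta_n\le C\sum_{l=1}^LS_{n+l}+\tfrac12\beta_{n+L}.$$
Since $(\beta_n)$ is bounded, iteration gives $\sum\beta_n^2\lesssim\sum S_n^2$.

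Now take any $v\in H^1$. Consider the self-adjoint operator associated with the form $\|Dv\|^2$, and let $v_n$ be the spectral component of $v$ in $(4^{n-1},4^n]$. Then $2^n\|v_n\|\le2\|Dv_n\|$ and
$$|\langle Dv_n,Dr\rangle|\le\|Dv_n\|\min(\|Dr\|,2^n\|r\|).$$
Thus $v_n\in\|Dv_n\|\,\mathcal C_n$, and $|\mu(v)|\le\sum\beta_n\|Dv_n\|\le(\sum\beta_n^2)^{1/2}\|Dv\|$. ∎

### 3.4 Boxes

Take the data of Theorem 3, not all zero, and write $\mu(h)=(\mu_i(h))_i\in\mathbb R^N$. We select hats in two stages.

**Selecting nodes.** The $\mu_i$ are bounded functionals on $L_2$. So the level-$n$ part of $\sum|\mu(h)|^2/c_h$ is $O_{\mu,\kappa}(4^{-n})$, uniformly in $\Lambda_n$. By Lemma 7 there is an $n_1$ such that, for all lattices, the levels $n\le n_1$ contribute $\gtrsim\sum_i\|\mu_i\|_*^2$.

Put $\Lambda_{n_1}=2^{-n_1}\mathbb Z$. For $n\le n_1$, obtain $\Lambda_{n-1}$ from $\Lambda_n$ by keeping every second point, with the parity chosen by an independent fair coin. Call $x_0\in\Lambda_n$ **good** if
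$$\sum_{l\ge0}\frac{2^{l/2}\,2^{-n}}{\operatorname{dist}(x_0,\Lambda_{n-1-l})}\le C_0 .\tag{7}$$
Given $\Lambda_n$, the event $x_0\notin\Lambda_{n-1}$ has probability $\frac12$. On this event the $l$-th term has mean $\lesssim(l+1)2^{-l/2}$. So for an absolute $C_0$, each node is good with conditional probability at least $\frac14$.

Let $L_0$ be the absolute constant of Lemma 8 below. By averaging, we can fix the lattices and a finite set $\mathcal H$ of hats, with good nodes and with levels congruent modulo $L_0$, such that
$$S^2:=\sum_{h\in\mathcal H}\rho_h^2c_h\gtrsim\sum_i\|\mu_i\|_*^2,\qquad\rho_h:=|\mu(h)|/c_h .\tag{8}$$
For a good node of level $n$, the interval $I$ lies between consecutive points of $\Lambda_{n-1}$. Hence the $I_h$ belong to one dyadic system, and the derivatives $\chi_h'$ are multiples of its Haar functions.

**Selecting necks.** Take a random dyadic system on the $q$-axis in which every generation is uniformly translated [10]. For a neck $q_k$, let $J_k^\sharp$ be the dyadic interval that contains it and has length in $[16w_k,32w_k)$. The neck **fits** if $[q_k-2w_k,q_k+2w_k]\subset J_k^\sharp$. This has probability at least $\frac34$.

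Define
$$Z=\sum_{\text{necks}}\ \sum_{l\ge0}\ \sum_h\frac{2^{l/2}\,w_k\,\rho_h^2}{\operatorname{dist}(x_h,\partial I)}\ \#(\partial J_k^\sharp\cap J_h).$$
The first sum is over the necks $q_k$ of hats in $\mathcal H$. For a neck of level $n$ with interval $I$, the last sum is over $h\in\mathcal H$ of level $n+l$ with $I_h\subset I$.

The mean of $w_k\,\#(\partial J_k^\sharp\cap J_h)$ is $\lesssim|J_h\cap[q_k-32w_k,q_k+32w_k]|$. Summed over the necks of one node, this is $\lesssim d_h$. By (7), $Z$ has mean $\lesssim S^2$.

The hats whose two necks fit carry at least half of $S^2$ on average, and hence at least a quarter with probability at least $\frac13$. By Markov's inequality we can fix the dyadic system so that $Z\lesssim S^2$ and the set $\mathcal G\subset\mathcal H$ of these hats satisfies
$$\sum_{h\in\mathcal G}\rho_h^2c_h\ge S^2/4 .\tag{9}$$

From now on all hats belong to $\mathcal G$, and we ignore null sets. Each hat has two **boxes**, $I\times J_k^\sharp$ and $I\times J_{k+1}^\sharp$. Its **plateau** $Q_h$ is the interval between $J_k^\sharp$ and $J_{k+1}^\sharp$. Outside its boxes,
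$$Dh=\chi_h'(x)\,\mathbf 1_{Q_h}(q)\,e_1 .\tag{10}$$
Distinct boxes of the same level are disjoint.

**Lemma 8 (Nesting).** *For a sufficiently large absolute $L_0$, the following holds whenever $h'$ has higher level than $h$ and $I_{h'}\subset I_h$.*

(a) *A box of $h'$ that meets a box of $h$ is contained in it.*

(b) *If $Q_{h'}$ meets $Q_h$, then $d_{h'}\le2d_h$.*

*Proof.* Normalise at a neck of $h$, and mark the quantities belonging to the node of $h'$ by a circumflex. Its scale is $\theta\le2^{-L_0}$, and we require $R\theta\le1$. For $|q|\le1$, Lemma 4(c) gives
$$\hat H(q)\le R\theta\int_{-2}^2j\,dx\lesssim\theta .$$
Suppose that $\hat w>10^{-3}$ on $[-1,1]$. Then the second differences of $\Phi(x_{h'},\cdot)$ with step $10^{-3}$ are $\lesssim\theta$ there, so $Y(x_{h'})\lesssim\theta$. For large $L_0$ this contradicts $Y\ge\frac1{16}$. Hence $\hat w(q^*)\le10^{-3}$ for some $q^*\in[-1,1]$.

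Suppose the box of a neck $\hat q$ of $h'$ meets the box at which we normalised. Then $|\hat q-q^*|\le33+32\hat w(\hat q)$. If $\hat w(\hat q)\ge\frac14$, this is below $200\hat w(\hat q)$, contradicting the neck property. So its dyadic interval is the shorter one, which proves (a).

By (4), the node of $h'$ has a chosen neck in $[-2,2]$. This holds at both necks of $h$, and $Q_h$ lies between the two finer necks so obtained. They are at most $2d_h$ apart, which proves (b). ∎

For a box $T$, let $P_T$ be the orthogonal projection of $L_2(T;\mathbb R^2)$ onto the span of $e_1$ and $Dy$. Let $\gamma_T$ be the mean of $y_x$ on $T$. Then $u_T=Dy-\gamma_Te_1$ is nonzero and orthogonal to $e_1$ on $T$.

The next two lemmas say that $P_T$ nearly preserves the coarser hats and nearly annihilates the finer ones.

**Lemma 9 (Coarser Hats).** *For $h$ of level $n$ and $l>0$,*
$$\sum_{T\text{ of level }n+l}\|Dh-P_TDh\|_T^2\lesssim2^{-l}c_h .$$

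*Proof.* By (10) and Lemma 8, only boxes $T$ inside a box of $h$ contribute. Normalise at the corresponding neck of $h$ and put $\theta=2^{-l}$. There $h$ equals $\chi\sigma$ or $\chi-\chi\sigma$, and $\chi'$ is constant on $T$. So it suffices to approximate
$$D(\chi\sigma)=\lambda\,DU+\lambda'Ue_1,\qquad\lambda=\chi/Y,$$
on each $T$ by a constant combination of $e_1$ and $Dy$, with total squared error $\lesssim\theta$.

Let $T$ have $x$-interval $I_T$, neck $\hat q$ and parameters $\hat w,\hat H$ at that neck. Its area satisfies $|T|\asymp\theta\hat w$. Put $\varphi_T=\hat H/\theta$. Lemma 4(c) at $\hat q$ provides a number $\gamma$ with
$$\operatorname{osc}_T(p-\gamma q)\lesssim\varphi_T,\qquad\hat w^2\|Dy-\gamma e_1\|_T^2\lesssim|T|\varphi_T^2 .\tag{11}$$
By Lemma 4(a), $\varphi_T\lesssim\int_{\tilde I_T}j(x,q)\,dx$ whenever $|q-\hat q|\le\hat w/2$. Also put
$$\omega_T=\sum_{t\in\{-1,0,1\}}\int_{I_T}j(x,t)\,dx .$$
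The distinct intervals $\tilde I_T\subset[-2,2]$ have bounded overlap, and $\int_{-2}^2j\,dx\lesssim1$ for $|q|\le100$. Therefore
$$\sum_T|T|\,(\varphi_T^2+\omega_T^2)\lesssim\theta .\tag{12}$$

Replacing $\lambda$ by a constant on each $T$ costs $\lesssim\theta^2$ in total. By (5),
$$DU=\Omega(\hat q)(Dy-\gamma e_1)+(\Omega-\Omega(\hat q))(Dy-\gamma e_1)+(K+\gamma\Omega)e_1 .$$
The first term has the required form. The second has squared norm $\lesssim|T|\varphi_T^2$ by (11). For the third, note that
$$K+\gamma\Omega=-\int_{-\infty}^q\Omega'(t)\,\partial_t\big(p(x,t)-\gamma t\big)\,dt .$$
For fixed $x$, its oscillation on $T$ is $\lesssim\varphi_T$. Along $q=\hat q$, its oscillation is $\lesssim\varphi_T+\omega_T$. So (12) controls the error from replacing it by a constant.

Finally, $\lambda'$ and $U$ are bounded, and $\operatorname{osc}_{I_T}\lambda'\lesssim\theta+\omega_T$. Lemma 5 gives $\sum_T\inf_c\|U-c\|_T^2\lesssim\theta^2$. Hence $\lambda'U$ can also be replaced by constants at total cost $\lesssim\theta$. ∎

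For $F=\sum_h\zeta_hh$, let $F_{<n}$ and $F_{\ge n}$ be the sums over the indicated levels. Let $n_T$ be the level of $T$.

**Lemma 10 (Finer Hats).** *If $|\zeta_h|\le\rho_h$ for all $h$, then $\|DF\|\lesssim S$ and $\sum_T\|P_TDF_{\ge n_T}\|_T^2\lesssim S^2$.*

*Proof.* Let $f_n$ be the level-$n$ part of $F$, and $S_n^2$ that of $S^2$. Lemma 6(a) gives $|\langle Df_n,Df_{n'}\rangle|\lesssim2^{-|n-n'|/2}S_nS_{n'}$. This proves the first claim.

Let $T=I\times[q_-,q_+]$ have level $n$, step $\sigma$ and neck width $w$. If $v$ vanishes on the vertical sides of $T$, then
$$\int_TDv\cdot e_1=0,\qquad\int_TDv\cdot u_T=\int_I\big[vj\big]_{q_-}^{q_+}\,dx .\tag{13}$$
Apply this to $\Psi\sigma$ and $\Psi(1-\sigma)$, where $\Psi(x)\ge0$ vanishes at both ends of $I$. Since $\sup\Psi^2\lesssim s\int|\Psi'|^2$, we obtain
$$\int_I\Psi(x)\,j(x,q_\pm)\,dx\lesssim\Big(w\int_I|\Psi'|^2\Big)^{1/2}\|u_T\|_T .\tag{14}$$

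For $h$ of level $n+l$ with $I_h\subset I$, put $t_h=\operatorname{dist}(x_h,\partial I)\ge2^{-n-l}$. Then $\chi_h\le\min(1,\operatorname{dist}(x,\partial I)/t_h)$. Hence $|f_{n+l}(x,q_\pm)|$ is at most
$$\Psi_\pm(x)=\max_{h:\ q_\pm\in J_h}\rho_h\min\big(1,\operatorname{dist}(x,\partial I)/t_h\big),$$
and $\int|\Psi_\pm'|^2\le2\sum_{h:\,q_\pm\in J_h}\rho_h^2/t_h$. By (13) and (14),
$$\|P_TDf_{n+l}\|_T^2\lesssim w\sum_h\frac{\rho_h^2}{t_h}\,\#(\{q_-,q_+\}\cap J_h).$$
Sum over $l\ge0$ by Cauchy–Schwarz with weights $2^{l/2}$, and then sum over $T$. The result is $\lesssim Z\lesssim S^2$. ∎

**Lemma 11 (Maximal Inequality).** *For every square-integrable field $\xi$ whose two components take values in a Hilbert space,*
$$\Big\|\sup_T\mathbf 1_T|P_T\xi|\Big\|\lesssim\|\xi\| .$$

*Proof.* Any two boxes are nested or disjoint. Write $P_T\xi=\alpha_Te_1+\beta_Tu_T$. The $\alpha_T$ are ordinary means, so Doob's inequality handles the first term.

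For the second we use the standard principal-cube construction. Declare the maximal boxes principal. The principal children of a principal box $O$ are the maximal $T\subsetneq O$ with $|\beta_T|>2|\beta_O|$.

If $O$ is the smallest principal box containing $T$, then $|\beta_T|\le2|\beta_O|$. Also $|u_T|\le|u_O|+|\gamma_T-\gamma_O|$, and $\gamma_T-\gamma_O$ is the mean of $u_O\cdot e_1$ on $T$. Doob's inequality therefore gives
$$\Big\|\sup_T\mathbf 1_T|\beta_Tu_T|\Big\|^2\lesssim\sum_{O\text{ principal}}\|\beta_Ou_O\|_O^2 .$$
The maximal boxes contribute at most $\|\xi\|^2$. If $T$ is a principal child of $O$, the component of $P_T\xi-P_O\xi$ along $u_T$ is $(\beta_T-\beta_O)u_T$. Hence
$$\tfrac14\|\beta_Tu_T\|_T^2\le\|P_T\xi-P_O\xi\|_T^2=\|\xi-P_O\xi\|_T^2-\|\xi-P_T\xi\|_T^2 .$$
The right sides telescope to at most $\|\xi\|^2$. ∎

### 3.5 Stopping

*Proof of Theorem 3.* We construct a random function $F=\sum_h\zeta_hh$ that correlates with $\sum_i\varepsilon_i\mu_i$ and whose gradient has a deterministic majorant. Write $|\cdot|_2$ for the $L_2$-norm in $\varepsilon$.

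**Plateau sums.** Split each plateau into maximal dyadic intervals. For $m\ge0$, let $Q_h^m$ be the union of those with length in $(2^{-m-1}d_h,2^{-m}d_h]$. There are at most two of them. Put
$$X^m=\sum_h\zeta_h\,\chi_h'(x)\,\mathbf 1_{Q_h^m}(q).$$
Let $h$ have level $n$, and consider a coarser hat whose interval contains $I_h$. By Lemma 8(b), if a piece of $Q_h^m$ meets a piece of that hat with the same $m$, then the latter is at least half as long. So $I_h\times Q_h^m$ splits into at most four rectangles on which $X^m_{<n}$ is constant.

**Coefficients.** We proceed by increasing level, with a constant $M$ fixed below. Call $h$ of level $n$ **active** for $\varepsilon$ if both of the following hold.

1. On each of its two boxes $T$, $|P_TDF_{<n}|\le M\,|P_TDF_{<n}|_2$ pointwise.
2. For every $m$, $|X^m_{<n}|\le M2^{m/4}\,|X^m_{<n}|_2$ on $I_h\times Q_h^m$.

Set $\zeta_h=\rho_h\operatorname{sign}\langle\varepsilon,\mu(h)\rangle$ if $h$ is active, and $\zeta_h=0$ otherwise.

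The field $P_TDF_{<n}$ depends linearly on a random vector $a\in\mathbb R^2$. Let $\Sigma^+$ be the pseudoinverse of $\mathbb E\,aa^\top$. Condition 1 holds on all of $T$ when $a^\top\Sigma^+a\le M^2$, and this fails with probability at most $2/M^2$. By Chebyshev's inequality, condition 2 fails with probability at most $4M^{-2}\sum_m2^{-m/2}$. Choose an absolute $M$ so that every hat is active with probability at least $0.99$.

Khintchine's inequality gives $\mathbb E|\langle\varepsilon,\mu(h)\rangle|\ge|\mu(h)|/\sqrt3$. The inactive event contributes at most $|\mu(h)|/10$ to this mean. By (9),
$$\mathbb E\sum_i\varepsilon_i\mu_i(F)\ge\frac13\sum_{h\in\mathcal G}\rho_h|\mu(h)|\ge\frac{S^2}{12}.\tag{15}$$

**The majorant.** Define the deterministic functions
$$b_1=\sup_T\mathbf 1_T\,|P_TDF_{<n_T}|_2,\qquad b_2=\sup_T\mathbf 1_T\sum_{h\text{ of level}<n_T}\rho_h|Dh-P_TDh|,$$
$$b_3=\Big(\sum_h\rho_h^2|Dh|^2\Big)^{1/2},\qquad b^m=M2^{m/4}\sup_n|X^m_{<n}|_2+\Big(\sum_h\rho_h^2|\chi_h'|^2\mathbf 1_{Q_h^m}\Big)^{1/2}.$$
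Their norms are bounded as follows.

- Writing $F_{<n}=F-F_{\ge n}$, Lemmas 10 and 11 give $\|b_1\|\lesssim S$.
- At most two hats per level contribute to $b_2$ on a given $T$. Lemma 9 gives $\|b_2\|\lesssim\sum_{l>0}2^{-l/2}S\lesssim S$.
- Since $\|Dh\|^2\lesssim c_h$, we have $\|b_3\|\lesssim S$.
- For fixed $q$, the $X^m_{<n}$ are partial sums of a Haar series in $x$ with coefficients in $L_2(\varepsilon)$. Doob's inequality and $|Q_h^m|\le2^{1-m}d_h$ give $\|b^m\|\lesssim2^{-m/4}S$.

So $b=Mb_1+b_2+2b_3+2\sum_mb^m$ satisfies $\|b\|\lesssim S$. We claim that $|DF|\le b$ for every $\varepsilon$.

Fix $\varepsilon$ and a point. Every partial sum of $X^m$ at this point is bounded by $b^m$. To see this, apply condition 2 to the last active hat that contributes to the partial sum.

Let $n$ be the last level at which the point lies in a box of an active hat. Condition 1 gives $|DF_{<n}|\le Mb_1+b_2$. Level $n$ contributes at most $2b_3$. By (10), the later levels contribute a difference of two partial sums of $\sum_mX^me_1$, which is at most $2\sum_mb^m$. If there is no such $n$, only this last contribution occurs. This proves the claim.

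**Conclusion.** By (15), (2) and Cauchy–Schwarz,
$$\frac{S^2}{12}\le\mathbb E\int V_\varepsilon\cdot\nabla F\,dz\le\int(\mathbb E|V_\varepsilon|)\,|\nabla x|\,b\,dz\le B\,\|b\|\lesssim BS .$$
Thus $S\lesssim B$, and (8) completes the proof. ∎

## 4 Certification

We now draw the consequences for the geometry of the threat model, for smoothing, and for the transfer of certificates. Let $\mathcal F(\mathbb R^2)$ be the Lipschitz-free space over the plane, that is, the completion of the finitely supported measures of total mass zero in the 1-Wasserstein norm.

### 4.1 Cotype and Smoothing

**Corollary 12 (Cotype 2).** *On every weighted planar graph, and in $\mathcal F(\mathbb R^2)$,*
$$\Big(\sum_i\|\mu_i\|_W^2\Big)^{1/2}\lesssim\mathbb E\Big\|\sum_i\varepsilon_i\mu_i\Big\|_W .$$
*The dual of $C^1([0,1]^2)$ also has cotype 2.*

*Proof.* On a graph, apply Minkowski's inequality to the flows of Theorem 2.

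Given finitely many points of $\mathbb R^2$, join all pairs by segments and make the crossings into vertices. The resulting planar graph preserves the distances between the given points. The claim for $\mathcal F(\mathbb R^2)$ follows by density.

Finally, a functional $\mu$ on $C^1([0,1]^2)$ that vanishes on constants is a compactly supported distribution. Its mollifications $\mu_t$ lie in $\mathcal F(\mathbb R^2)$ and satisfy $\|\mu_t\|_W\lesssim\|\mu\|$. Since $C^1$-functions on the square extend boundedly to the plane, also $\|\mu\|\lesssim\liminf_{t\to0}\|\mu_t\|_W$. So the inequality passes to this subspace of codimension one, and hence to the whole dual. ∎

No nonzero normed space has cotype below 2, so the exponent is optimal. It also follows that every linear copy of the $N$-dimensional $L_\infty$ threat model inside the Wasserstein threat model has distortion $\gtrsim\sqrt N$, at any resolution.

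**Corollary 13 (Smoothing in the Flow Domain).** *For every centred Gaussian perturbation $\mu$ on a planar graph, there is a centred Gaussian flow $\delta$ with $A\delta=\mu$ and*
$$\mathbb E\sum_e\ell_e|\delta(e)|\lesssim\mathbb E\|\mu\|_W .$$

*Proof.* Write $\mu=\sum g_i\mu_i$ with independent standard Gaussians $g_i$, and take $\delta=\sum g_i\delta_i$ from Theorem 2. Jensen's inequality gives $\mathbb E\|\sum\varepsilon_i\mu_i\|_W\le\sqrt{\pi/2}\,\mathbb E\|\mu\|_W$. ∎

In particular, the convex program (1) computes the expected Wasserstein size of any Gaussian noise up to an absolute factor.

### 4.2 Grothendieck's Inequality

For perturbations $\mu_1,\dots,\mu_N$, define
$$\mathrm{OPT}=\max_{|t_i|\le1}\Big\|\sum_it_i\mu_i\Big\|_W,\qquad\mathrm{SDP}=\max_{u,f}\sum_i\langle u_i,f(\mu_i)\rangle .$$
Here the $u_i$ lie in the unit ball of a Hilbert space, $f$ is a 1-Lipschitz map from the vertices to that space, and $f(\mu)=\sum_z\mu(z)f(z)$. The second problem is a semidefinite program of polynomial size.

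**Theorem 14 (Grothendieck's Inequality).** *On every weighted planar graph, $\mathrm{OPT}\le\mathrm{SDP}\lesssim\mathrm{OPT}$. Consequently, every bounded operator from $\mathcal F(\mathbb R^2)$ to a Hilbert space is absolutely summing.*

*Proof.* Scalar $u_i$ and $f$ give the first inequality. For the second, take optimisers with values in some $\mathbb R^k$. By (1) and Theorem 2, the functional
$$\sum_{a=1}^k\varepsilon_a\nu_a\longmapsto\sum_{a=1}^k\langle f_a,\nu_a\rangle$$
on random signed sums of perturbations has norm at most an absolute $C$ for $\mathbb E\|\cdot\|_W$. The Hahn–Banach theorem provides $C$-Lipschitz real functions $F_\varepsilon$ with $\mathbb E\,\varepsilon_aF_\varepsilon=f_a$ up to additive constants. With $\xi_i=\langle u_i,\varepsilon\rangle$, this gives
$$\mathrm{SDP}=\mathbb E\sum_i\xi_iF_\varepsilon(\mu_i).$$

We finish with the classical truncation argument [7, Chapter 1]. The parts $\xi_i\mathbf 1_{|\xi_i|\le t}$ contribute at most $Ct\cdot\mathrm{OPT}$. The remaining parts have $L_2(\varepsilon)$-norm at most $\sqrt3/t$, and $F$ is a $C$-Lipschitz map into $L_2(\varepsilon)$. So they contribute at most $(\sqrt3C/t)\,\mathrm{SDP}$. Taking $t=2\sqrt3C$ gives $\mathrm{SDP}\le4\sqrt3C^2\,\mathrm{OPT}$.

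An operator of norm one from $\mathcal F(\mathbb R^2)$ to a Hilbert space is given by a 1-Lipschitz map $f$. The graphs in the proof of Corollary 12, together with density, give $\sum_i|f(\mu_i)|\lesssim\max_\varepsilon\|\sum_i\varepsilon_i\mu_i\|_W$. This is absolute summability. ∎

This yields a **box certification procedure** for an image $\nu$ and any directions $\mu_1,\dots,\mu_N$:

1. Certify a Wasserstein radius $\varrho$ around $\nu$, for example with the method of [17].
2. Compute $\mathrm{SDP}$ for the given directions.
3. Certify every image $\nu+\sum_it_i\mu_i$ with $\max_i|t_i|<\varrho/\mathrm{SDP}$.

The procedure is sound because $\mathrm{OPT}\le\mathrm{SDP}$. By Theorem 14, its box is within an absolute factor of the largest one contained in the $\|\cdot\|_W$-ball of radius $\varrho$.

## 5 Conclusion

We have shown that flows on planar graphs can be chosen linearly at constant expected loss (Theorem 2). The planar Wasserstein norm therefore shares cotype 2 and Grothendieck's inequality with $L_1$, although it does not embed into $L_1$. The constants in our proof are independent of the resolution but very large, and we have not measured the gaps that occur on real images. Future work could seek practical constants, and could ask whether Theorem 2 extends to all graphs that exclude a fixed minor.
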